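# A Second-Order Law for the Convergence Time of Belief Systems with Heterogeneous Symmetric Logic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When all agents share one logic matrix, a belief system converges in the larger of two mixing times, one social and one logical. We ask how much of this survives when agents weigh the constraints differently. We take a connected logic graph with symmetric nonnegative weights, in which each statement keeps at least a quarter of its weight on itself. Each agent may alter each weight by a relative amount $\delta$, where $\delta$ is below an absolute constant.

Consider non-stubborn agents on any strongly connected aperiodic social network whose self-weights are bounded away from one. If the logic graph is a path, a cycle or a grid of fixed dimension, with equal edge weights and diameter $D$, the worst-case convergence time has the order of the larger of the social mixing time and $D^2e^{\Theta(\delta^2D)}$. For general logic graphs we prove an upper bound of this form in terms of a spectral length, and a lower bound in terms of the diameter. The upper bound holds for arbitrary time-varying products. On a path it shows that the quadratic merging bound asked for by Saloff-Coste and Zúñiga holds in total variation exactly for fluctuations $\delta=O(D^{-1/2})$. We also bound the deviation of the whole trajectory from the homogeneous one, for arbitrary stubbornness.

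## Introduction

Friedkin et al. [1] and Parsegov et al. [2] model agents who reconcile their opinions on related statements and then average them with their neighbors. If everyone uses the same logic matrix $C$, the dynamics are governed by the Kronecker product $A\otimes C$, where $A$ is the social influence matrix. Nedić, Olshevsky and Uribe [3] used this structure to separate the two networks. The convergence time is set by the slower factor, and the limit is an average with product weights.

People who accept the same constraints will rarely give them identical strengths, and any difference destroys the product structure. Ye et al. [4] proved convergence for heterogeneous logic matrices and gave conditions for consensus. Luan et al. [5] obtained a local robustness result for a related model with self-appraisal. To our knowledge, no earlier work determines how the convergence time scales with the heterogeneity and the number of statements.

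The obstacle is that an opinion passed along a chain of agents is multiplied by a different matrix at each step. Saloff-Coste and Zúñiga [6,7] asked whether comparable reversible matrices on a path of length $D$, applied in any order, forget the initial state in $O(D^2)$ steps. Huang and Kumagai [8] showed that fluctuating weights can create a drift, and Huang [9] answered the question negatively with an example that takes exponential time. The known positive results assume a common stationary distribution [10], monotone vertex weights [11,12], or a stability property of the unknown distributions of the chain [6,7]. For a single matrix on $m$ states, entrywise perturbation theory [13] controls the stationary distribution up to relative errors of order $1/m$ in the entries.

We assume only that the agents' symmetric weights are within a factor $1\pm\delta$ of common ones, with self-weights as described above. We revisit the three questions of [3].

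1. *When does the system converge?* The criterion is unchanged. This is essentially known.
2. *How long does it take?* For small $\delta$ and non-stubborn agents, the worst-case logical time lies between $c\,pD^2e^{c\gamma\delta^2D}$ and $B\ell^2e^{B\delta^2\ell}$ (Theorem 7). Here $\ell$ is a spectral length, $p$ is a volume factor, and every agent gives weight at least $\gamma$ to others. On paths and grids the bounds match up to the constants.
3. *Where does it converge?* Beliefs stay within $O(\delta\sqrt{\log(1/\delta)}+\delta^2\sqrt\tau)$ of the homogeneous prediction in root mean square, where $\tau$ is the relaxation time of the logic graph (Theorem 8).

The main contribution is the upper bound, which shows that no arrangement of the perturbations produces more than a second-order exponent. Its proof combines a resolvent corrector, in the spirit of Kipnis and Varadhan [14], with the level-set and logarithmic methods of De Giorgi and Moser (see [15]). The mechanism behind the lower bound is the ratchet effect [16], which also drives the time-varying examples of [8,9]. What is new there is that a fixed population produces it on any such social network and any logic graph.

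## Results

### Belief Systems with Heterogeneous Logic Constraints

There are $n$ agents and a set $W$ of $m\ge2$ statements. Agent $i$ has beliefs $x^i_k\in[0,1]^W$, a logic matrix $C_i$ and a susceptibility $\lambda^i\in[0,1]$. With $A$ row-stochastic, the dynamics are
$$x^i_{k+1}=\lambda^i\sum_{j=1}^nA_{ij}C_jx^j_k+(1-\lambda^i)x^i_0. \tag{1}$$
This is the model of [3] when all $C_j$ coincide.

The logic graph is connected and carries weights $w_{uv}=w_{vu}\ge0$ with $\sum_{u,v}w_{uv}=1$. Put $\pi_u=\sum_vw_{uv}$ and $C_{uv}=w_{uv}/\pi_u$. **We assume throughout that $C_{uu}\ge1/4$.** For $0<\delta\le1/2$, each $C_j$ belongs to
$$\mathcal K_\delta=\Big\{K:\ K_{uv}=\frac{w'_{uv}}{\sum_{v'}w'_{uv'}},\quad w'_{uv}=w'_{vu},\quad |w'_{uv}-w_{uv}|\le\delta w_{uv}\Big\}.$$
Every such matrix has a relaxation time within a factor $3$ of that of $C$. Any larger slowdown is therefore a collective effect.

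Inner products and norms are those of $L^2(\pi)$. We write $\nabla f=f(u)-f(v)$, and $\sum w(\cdots)$ denotes a sum over ordered pairs $(u,v)$. Let
$$L=I-C,\qquad \Gamma f(u)=\sum_vC_{uv}(\nabla f)^2,\qquad \mathcal E(f)=\langle f,Lf\rangle=\tfrac12\langle1,\Gamma f\rangle .$$
Unless stated otherwise, $c$, $B$ and the constants in $O(\cdot)$ and $\lesssim$ are absolute.

Our bounds use the following parameters of the logic graph:

- the diameter $D$ and the smallest weight $\pi_{\min}$;
- the smallest $\pi$-measure $p$ of a ball of radius $D/9$;
- the relaxation time $\tau$, the inverse of the smallest positive eigenvalue of $L$;
- the *spectral length* $\ell$, defined with $r_j=\frac34 2^{-j}$ by
$$\ell=\sum_{j\ge0:\ r_j\ge\pi_{\min}}\frac1{\phi(r_j)},\qquad \phi(r)^2=\min\Big\{\frac{\mathcal E(g)}{\|g\|^2}:\ g\ge0,\ 0<\pi(g>0)\le r\Big\}.$$

The function $\phi^2$ is a version of the spectral profile [17]. Since $(1-r)/\tau\le\phi(r)^2\le1$, we have $1\le\ell\le2\sqrt\tau\log_2(2/\pi_{\min})$.

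For $K\in\mathcal K_\delta$, write $w'_{uv}=(1+\epsilon_{uv})w_{uv}$ and $1+\eta(u)=\pi_u/\sum_vw'_{uv}$. The operator $L_\epsilon f(u)=\sum_vC_{uv}(1+\epsilon_{uv})\nabla f$ is self-adjoint, and
$$K=I-(1+\eta)L_\epsilon,\qquad|\eta|\le2\delta,\qquad K_{uv}\ge\tfrac13C_{uv},\qquad|K_{uv}-C_{uv}|\le4\delta C_{uv}, \tag{2}$$
$$|\langle(L_\epsilon-L)f,g\rangle|\le\tfrac\delta2\sum w|\nabla f||\nabla g|\le\delta\sqrt{\mathcal E(f)\mathcal E(g)}. \tag{3}$$
Finally, writing a variance as a sum over pairs gives, for any stochastic matrix $M$,
$$M(f^2)(u)-(Mf)^2(u)\ge M_{uu}\sum_vM_{uv}(\nabla f)^2,\qquad\text{so}\qquad K(f^2)\ge(Kf)^2+\tfrac1{36}\Gamma f. \tag{4}$$

### When Does a Heterogeneous Belief System Converge?

Suppose that all $\lambda^i=1$. Then (1) reads $x_{k+1}=Px_k$, with $P_{(i,u),(j,v)}=A_{ij}(C_j)_{uv}$. This matrix has the same zero pattern as $A\otimes C$, so the criterion of [3] applies; see also [4]. In particular, if $A$ is irreducible, the system converges from every initial state if and only if $A$ is aperiodic. All beliefs then tend to $\sum_{i,u}\mu(i,u)x_0^i(u)$, where $\mu$ is the stationary distribution of $P$.

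### How Long Does a Heterogeneous Belief System Take to Converge?

In this subsection all $\lambda^i=1$, and $A$ is irreducible and aperiodic with stationary distribution $\nu$. The total variation mixing time $t_{\rm mix}(P)$ is the first time at which all beliefs are within $1/4$ of their limit, for every initial state. We study
$$T_\delta=\sup_{C_1,\dots,C_n\in\mathcal K_\delta}t_{\rm mix}(P).$$

Given any sequence $K_0,K_1,\ldots\in\mathcal K_\delta$, call $(f_k)$ a *solution* if $f_{k+1}=K_kf_k$. Call $(g_k)$ a *subsolution* if it is nonnegative and $g_{k+1}\le K_kg_k$. The *merging time* $t_{\rm mer}(\delta)$ is the least $k$ such that $\max f_k-\min f_k\le1/8$ for every sequence and every solution with values in $[0,1]$.

**Lemma 1.** $\max\{t_{\rm mix}(A),t_{\rm mix}(C)\}\le T_\delta\le3t_{\rm mix}(A)+t_{\rm mer}(\delta)$.

*Proof.* The chain $A\otimes C$ projects onto each factor, which gives the lower bound.

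Each $x^i_k$ is a convex combination of vectors $C_{i_1}\cdots C_{i_k}x_0^{i_k}$. At time $t_{\rm mer}(\delta)$, the beliefs of agent $i$ therefore lie within $1/16$ of some number $y_i\in[0,1]$. After $s$ more steps they lie within $1/16$ of $(A^sy)_i$. The range of $A^sy$ at least halves every $t_{\rm mix}(A)$ steps. For $s=3t_{\rm mix}(A)$, all beliefs thus lie in an interval of length $1/4$, which also contains their limit. ∎

A matrix in $\mathcal K_\delta$ fails to preserve $\pi$ by a flow of relative size $\delta$ along each edge. The next lemma replaces $\pi$ by a moving weight $\pi h_k$. The remaining flow $J_k$ has size only $\delta^2$ when averaged against subsolutions over long time intervals. In what follows, $\delta_0$ is a sufficiently small absolute constant.

**Lemma 2.** *Let $\delta\le\delta_0$ and $K_0,\dots,K_{N-1}\in\mathcal K_\delta$. There are functions $h_k:W\to[0.9,1.1]$ and symmetric functions $J_k:W^2\to[0,10\delta]$ such that, for every $g$,*
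$$|\langle h_{k+1},K_kg\rangle-\langle h_k,g\rangle|\le\sum wJ_k|\nabla g|. \tag{5}$$
*Moreover, let $\mathcal J_k(u)=\sum_vC_{uv}J_k(u,v)^2$. For every subsolution and $0\le s<t\le N$,*
$$\sum_{k=s}^{t-1}\langle\mathcal J_k,g_k^2\rangle\lesssim\delta^2\|g_s\|^2+\delta^4\sum_{k=s}^{t-1}\|g_k\|^2. \tag{6}$$

*Proof.* Let $\kappa=B_0\delta^2$, where $B_0$ is chosen below and $\delta_0$ ensures $\kappa\le1/8$. The matrix $M=(C-\kappa I)/(1-\kappa)$ is stochastic with diagonal at least $1/8$, and $L=(1-\kappa)(I-M)$. Let $\eta_k,\epsilon_k$ describe $K_k$ as in (2). Put $\psi_N=\zeta_N=0$ and $h_k=1+\psi_k$, and define backwards in time
$$\xi_k=\eta_kh_{k+1},\qquad\psi_k=(1-\kappa)M\psi_{k+1}-L\xi_k,\qquad\zeta_k=(1-\kappa)M\zeta_{k+1}+\kappa\xi_k .$$
Since $L$ and $M$ commute, $\kappa\psi_k=-L\zeta_k$.

We first bound these functions. Write $M=\frac18I+\frac78M'$ with $M'$ stochastic, and expand $M^s$ binomially. By unimodality of the binomial law, $\|M^s(I-M)\|_\infty$ is at most twice its largest atom, which is $O((s+1)^{-1/2})$. Suppose that $|\psi_t|\le0.1$ for all $t>k$. Then $|\xi_t|\le3\delta$ for $t\ge k$, and
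$$|\psi_k|=\Big|\sum_{s=0}^{N-k-1}(1-\kappa)^{s+1}M^s(I-M)\xi_{k+s}\Big|\lesssim\frac{\delta}{\sqrt\kappa}=\frac1{\sqrt{B_0}}.$$
Fix $B_0$ so that this gives $|\psi_k|\le0.1$. By induction, $|\psi_k|\le0.1$ and $|\xi_k|,|\zeta_k|\le3\delta$ for all $k$.

Abbreviate $\psi=\psi_{k+1}$, $\zeta=\zeta_{k+1}$ and $\xi=\xi_k$. By (2),
$$\langle h_{k+1},K_kg\rangle=\langle h_{k+1}-L_{\epsilon_k}(\psi+\xi),g\rangle=\langle h_k-L\zeta-(L_{\epsilon_k}-L)(\psi+\xi),g\rangle .$$
Hence (3) gives (5) with
$$J_k=|\nabla\zeta|+\delta|\nabla\psi|+6\delta^2\le10\delta .$$

We turn to (6). By (4), $(1-\kappa)(Mf)^2\le C(f^2)-\frac18\Gamma f$ for every $f$. Convexity of the square then gives
$$\zeta_k^2\le C(\zeta^2)-\tfrac18\Gamma\zeta+O(\delta^4).$$
In the expansion of $\psi_k^2$, the cross term is $-2(\psi-L\psi-\kappa\psi)L\xi$. Here $|L\psi|\le\sqrt{\Gamma\psi}$, $|L\xi|\le6\delta$, and
$$|\psi L\xi-L(\psi\xi)|(u)=\Big|\sum_vC_{uv}\xi(v)\nabla\psi\Big|\le3\delta\sqrt{\Gamma\psi(u)} .$$
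Absorbing the terms $O(\delta\sqrt{\Gamma\psi})$, we obtain
$$\psi_k^2\le C(\psi^2)-\tfrac1{16}\Gamma\psi-2L(\psi\xi)+O(\delta^2).$$
Set $q_k=11\delta^2-\zeta_k^2-\delta^2\psi_k^2\in[\delta^2,11\delta^2]$. Since $\mathcal J_k\le3\Gamma\zeta+3\delta^2\Gamma\psi+O(\delta^4)$, the two estimates combine to
$$\tfrac1{48}\mathcal J_k\le q_k-Cq_{k+1}-2\delta^2L(\psi\xi)+O(\delta^4).$$

Take the inner product with $g_k^2$, and replace $\langle q_{k+1},C(g_k^2)\rangle$ by $\langle q_{k+1},K_k(g_k^2)\rangle$. The cost of this replacement and the term containing $L(\psi\xi)$ are both at most
$$O(\delta^3)\sum w|\nabla(g_k^2)|\lesssim\delta^3\|g_k\|\sqrt{\mathcal E(g_k)} .$$
By (4), $\langle q_{k+1},K_k(g_k^2)\rangle\ge\langle q_{k+1},g_{k+1}^2\rangle+\delta^2\mathcal E(g_k)/18$. The last term absorbs these costs, up to $O(\delta^4)\|g_k\|^2$. Thus
$$\tfrac1{48}\langle\mathcal J_k,g_k^2\rangle\le\langle q_k,g_k^2\rangle-\langle q_{k+1},g_{k+1}^2\rangle+O(\delta^4)\|g_k\|^2 ,$$
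and summing over $k$ proves (6). ∎

Lemma 2 yields two energy inequalities. The second uses the nonnegative convex functional
$$\mathcal H(\omega)=\langle1,\ C\omega+\log Ce^{-\omega}\rangle,$$
whose elementary properties are proved in Lemma 9 of the Methods.

**Lemma 3.** *In the setting of Lemma 2, every subsolution satisfies, with an absolute $B_1\ge1$,*
$$\|g_t\|^2+\sum_{k=s}^{t-1}\mathcal E(g_k)\le B_1\Big(\|g_s\|^2+\delta^4\sum_{k=s}^{t-1}\|g_k\|^2\Big). \tag{7}$$
*If $(f_k)$ is a nonnegative solution, $\theta>0$ and $\omega_k=-\log\min\{1,2f_k+e^{-\theta}\}\in[0,\theta]$, then*
$$\langle h_{k+1},\omega_{k+1}\rangle\le\langle h_k,\omega_k\rangle-\tfrac1{10}\mathcal H(\omega_k)+O(1)\langle\mathcal J_k,\mathbf 1_{\omega_k>0}\rangle, \tag{8}$$
$$\omega_k+\log Ce^{-\omega_k}\le\omega_k-\omega_{k+1}+\log3,\qquad\omega_{k+1}\le\omega_k+3. \tag{9}$$

*Proof.* By (4), (5) and the Cauchy–Schwarz inequality,
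$$\langle h_{k+1},g_{k+1}^2\rangle\le\langle h_k,g_k^2\rangle-\tfrac1{20}\mathcal E(g_k)+\sqrt{8\,\mathcal E(g_k)\langle\mathcal J_k,g_k^2\rangle}.$$
Bound the last term by $\mathcal E(g_k)/40+O(1)\langle\mathcal J_k,g_k^2\rangle$, sum over $k$, and apply (6). This proves (7).

Since $e^{-\omega_k}$ is a concave function of $f_k$, we have $e^{-\omega_{k+1}}\ge K_ke^{-\omega_k}$. Together with $K_k\ge C/3$ and $C_{uu}\ge1/4$, this gives (9).

Write $K_k=\frac13C+\frac23K'$ with $K'$ stochastic. Concavity of the logarithm gives
$$\omega_{k+1}\le K_k\omega_k-\tfrac13\big(C\omega_k+\log Ce^{-\omega_k}\big).$$
By (5), the left side of (8) is therefore at most $\langle h_k,\omega_k\rangle-0.3\,\mathcal H(\omega_k)+\sum wJ_k|\nabla\omega_k|$. For $0\le J\le a$ we have
$$J|y|\le a\min(y^2,|y|)+a^{-1}J^2\mathbf 1_{y\ne0}.$$
By Lemma 9(a), a small absolute $a$ makes the first term contribute at most $0.2\,\mathcal H(\omega_k)$. Requiring $10\delta_0\le a$ and using the symmetry of $J_k$ proves (8). ∎

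The next lemma halves the measure of the set where a solution is small, at a controlled cost in level and time.

**Lemma 4.** *Let $\delta\le\delta_0$, $\pi_{\min}\le r\le3/4$, $\phi=\phi(r)$ and $a>0$. Let $(f_k)$ be a nonnegative solution with $\pi(f_k<a)\le r$ for $s\le k\le t$. For a sufficiently large absolute $B$, if $t-s\ge B/(\delta^2\phi)$, then*
$$\pi\big(f_t<ae^{-B\delta^2/\phi}\big)\le r/2 .$$

*Proof.* Scale so that $a=1$. The subsolution $g_k=(1-f_k)_+$ satisfies $\|g_k\|^2\le r$ and $\mathcal E(g_k)\ge\phi^2\|g_k\|^2$ for $s\le k\le t$.

*Case 1: $\phi^2\ge4B_1\delta^4$.* For $s\le s'<t'\le t$, inequality (7) gives
$$\|g_{t'}\|^2+\tfrac12\phi^2\sum_{k=s'}^{t'-1}\|g_k\|^2\le B_1\|g_{s'}\|^2 .$$
In particular, $\|g_{t'}\|^2\le B_1\|g_k\|^2$ for $s\le k\le t'$. Inserting this in the sum yields
$$\|g_{t'}\|^2\le\frac{2B_1^2}{\phi^2(t'-s')}\|g_{s'}\|^2.$$
Split $[s,t]$ into two parts of length at least $(t-s)/3$ and apply this bound to each. If $B\ge12B_1^2$, we get $\|g_t\|^2\le\frac14(\delta^2/\phi)^2r$. Hence $\pi(f_t<1-\delta^2/\phi)\le r/4$. Since $\delta^2/\phi\le1/2$, we have $1-\delta^2/\phi\ge e^{-2\delta^2/\phi}$, and the claim follows.

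*Case 2: $\phi^2<4B_1\delta^4$.* With constants $c_1$ and $B_2$ chosen below, put
$$b=\lceil B_2\delta^2/\phi\rceil,\qquad\theta=100b,\qquad N'=b\lceil c_1\delta^{-4}\rceil .$$
In this case $b\le(B_2+2\sqrt{B_1})\delta^2/\phi$. Choosing $B$ last, we may assume that $N'\le t-s$ and $\theta+\log2\le B\delta^2/\phi$. It then suffices to show that $\pi(f_t<e^{-\theta}/2)\le r/2$.

Take $\omega_k$ as in Lemma 3. Its support has measure at most $r$, and $\mathbf 1_{\omega_k>0}\le4g_k^2$. By (6), the error terms of (8) over the window $t-N'\le k<t$ sum to $O(\delta^2+\delta^4N')r$. Choose $c_1$, and then $\delta_0$, so that this is at most $br$. These choices do not depend on $B_2$.

Suppose that $\pi(f_t<e^{-\theta}/2)>r/2$. Then $\langle1,\omega_t\rangle\ge49br$. Summing (8) from $k$ to $t$, and also over the whole window, gives
$$\langle1,\omega_k\rangle\ge39br\quad(t-N'\le k\le t),\qquad\sum_{k=t-N'}^{t-1}\mathcal H(\omega_k)\le1110\,br .$$
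Divide the window into blocks of $b$ consecutive times. On some block $\{k_0,\dots,k_1\}$, the average of $\mathcal H(\omega_k)$ is at most $1110\,\delta^4r/c_1$.

Let $\bar\omega$ be the average of $\omega_k$ over this block. By convexity, $\mathcal H(\bar\omega)$ obeys the same bound. Averaging the first inequality in (9), whose left side is convex and whose right side telescopes, gives
$$\bar\omega+\log Ce^{-\bar\omega}\le\theta/b+\log3\le102 .$$
Lemma 9(b) now shows that $\mathcal E(\bar\omega)\le B_3\delta^4r$, with $B_3$ independent of $B_2$.

The second inequality in (9) gives $\omega_{k_1}-3b\le\bar\omega\le\omega_{k_0}+3b$. Hence $G=(\bar\omega-3b)_+$ has support of measure at most $r$, and $\langle1,G\rangle\ge39br-6br$. By the Cauchy–Schwarz inequality, $\|G\|^2\ge b^2r$. Therefore
$$B_2^2\delta^4r\le\phi^2b^2r\le\mathcal E(G)\le\mathcal E(\bar\omega)\le B_3\delta^4r .$$
This is a contradiction once $B_2^2>B_3$. ∎

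Iterating over all scales gives a bound for arbitrary products of matrices from $\mathcal K_\delta$.

**Theorem 5.** *Let $\delta\le\delta_0$. There is $N\le B\ell^2$ such that every nonnegative solution with $\pi(f_0\ge1/2)\ge1/2$ satisfies $\min f_N\ge e^{-B(1+\delta^2\ell)}$. Consequently, after increasing $B$,*
$$t_{\rm mer}(\delta)\le B\ell^2e^{B\delta^2\ell}.$$

*Proof.* The class $\mathcal K_\delta$ grows with $\delta$, so we may assume that $\delta^2\ge\delta_0^2/\ell$. With $B$ as in Lemma 4, let
$$N=\sum_{j:\,r_j\ge\pi_{\min}}\Big\lceil\frac{B}{\delta^2\phi(r_j)}\Big\rceil\lesssim\frac{\ell}{\delta^2}\lesssim\ell^2 .$$
The function $\omega_0$ of Lemma 3 vanishes on a set of measure at least $1/2$. Summing (8), and using (6) with $g_k\equiv1$, gives for all $k\le N$
$$0.9\,(\theta-\log2)\,\pi(f_k<e^{-\theta}/2)\le0.55\,\theta+O(1+\delta^2\ell).$$
Take $\theta$ to be a large multiple of $1+\delta^2\ell$. Then $\pi(f_k<e^{-\theta}/2)\le3/4=r_0$ for all $k\le N$.

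Apply Lemma 4 successively with $r=r_0,r_1,\dots$. Step $j$ discards $\lceil B/(\delta^2\phi(r_j))\rceil$ initial times, multiplies the level by $e^{-B\delta^2/\phi(r_j)}$, and halves the measure bound. After the last step this bound is below $\pi_{\min}$, so the exceptional set at time $N$ is empty. Thus $\min f_N\ge\frac12e^{-\theta-B\delta^2\ell}$.

If $f_0$ takes values in $[0,1]$, this applies to $f_k$ or to $1-f_k$. The range of any solution therefore contracts by a factor $1-e^{-O(1+\delta^2\ell)}$ every $N$ steps, which proves the second claim. ∎

For the converse, we prescribe a tilted stationary distribution and solve for logic matrices that produce it.

**Lemma 6.** *Let $\delta\le1/2$, and suppose that $A_{ii}\le1-\gamma$ for all $i$, where $\gamma>0$. Let $z:W\to\mathbb Z$ change by at most one along each edge. Put $\beta=c_0\gamma\delta^2$, for a small absolute $c_0$, and $\rho=e^{\beta z}/\langle1,e^{\beta z}\rangle$. There are $C_1,\dots,C_n\in\mathcal K_\delta$ such that*

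*(a) $\sum_i\mu(i,u)=\pi_u\rho(u)$ for every statement $u$;*

*(b) $t_{\rm mix}(P)\gtrsim\operatorname{Var}_{\pi\rho}(F)/\langle\rho,\Gamma F\rangle$ for every nonconstant $F:W\to\mathbb R$.*

*Proof.* (a) The matrix $A^*_{ji}=\nu_iA_{ij}/\nu_j$ is stochastic and has the same diagonal as $A$. Let $\alpha$ be a small absolute multiple of $\delta$. Apply Lemma 10 to $A^*$, subtract the $\nu$-mean from the resulting vector, and rescale. This gives $a\in\mathbb R^n$ such that, with $b=A^*a$ and $\sigma=b-a$,
$$\sum_i\nu_ia_i=0,\qquad|a_j|,|b_j|\le\alpha,\qquad\gamma\alpha/512\le|\sigma_j|\le2\alpha .$$

Put $\chi=(-1)^z\rho$ and $y_j=\rho+\sigma_j\chi$. On each edge $|\nabla\chi|\le3\rho(u)$, so $|L\chi|\le3\rho$. Define $\eta_j$ on statements and $\epsilon_j$ on edges by
$$(1+\eta_j)(\rho+b_jL\chi)=y_j,\qquad(1+\epsilon_j)\nabla y_j=\sigma_j\nabla\chi. \tag{10}$$
On edges where $z$ is constant, both gradients vanish and we take $\epsilon_j=0$. On the other edges, $|\nabla\rho|/|\nabla\chi|=\tanh(\beta/2)$. Hence $\epsilon_j$ is symmetric and $|\epsilon_j|\le\beta/|\sigma_j|\le\alpha$, provided $c_0$ is small. Also $|\eta_j|=O(\alpha)$.

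Give agent $j$ the edge weights $(1+\epsilon_j)w$. Choose its self-weights so that row $u$ sums to $\pi_u/(1+\eta_j(u))$. They differ from $w_{uu}$ by $O(\alpha)\pi_u=O(\alpha)w_{uu}$. For $\alpha/\delta$ small, we obtain $C_j=I-(1+\eta_j)L_{\epsilon_j}\in\mathcal K_\delta$.

By (10), $L_{\epsilon_j}y_j=\sigma_jL\chi$. Thus, for every state $x$,
$$\sum_i\nu_i\langle\rho+a_iL\chi,(Px)^i\rangle=\sum_j\nu_j\langle\rho+b_jL\chi,C_jx^j\rangle=\sum_j\nu_j\langle\rho+a_jL\chi,x^j\rangle .$$
It follows that $\mu(i,u)=\nu_i\pi_u(\rho+a_iL\chi)(u)$. Summing over $i$ proves (a). Note that $\mu(i,u)$ is within a factor $2$ of $\nu_i\pi_u\rho(u)$.

(b) Normalize $F$ to have mean $0$ and variance $1$ under $\pi\rho$, and write $E=\langle\rho,\Gamma F\rangle$. Run $x_{k+1}=Px_k$ from $x_0^i=F$, and put $e_k=\sum_j\nu_j\langle\rho,\Gamma x^j_k\rangle$. By (4) and stationarity,
$$e_k\lesssim\|x_k\|^2_{L^2(\mu)}-\|x_{k+1}\|^2_{L^2(\mu)} .$$
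Hence $\sum_ke_k\lesssim1$ and $\|x_k\|_{L^2(\mu)}\le1$.

Consider the correlation $Q_k=\sum_i\nu_i\langle(\rho+a_iL\chi)F,x_k^i\rangle$, for which $Q_0=1$. By (10) and summation by parts,
$$Q_{k+1}-Q_k=\sum_j\nu_j\langle FL_{\epsilon_j}y_j-L_{\epsilon_j}(y_jF),x^j_k\rangle
=\tfrac12\sum_j\nu_j\sum w(1+\epsilon_j)\nabla F\,\big[x_k^j(u)\nabla y_j-y_j(u)\nabla x^j_k\big].$$
Let $\Xi(u)=\frac12\sum_vC_{uv}\nabla\chi\nabla F$, so that $|\Xi|\lesssim\rho\sqrt{\Gamma F}$. Using (10) again,
$$Q_{k+1}-Q_k=\sum_j\nu_j\sigma_j\langle\Xi,x_k^j\rangle+O(\sqrt{Ee_k}).$$
The sequence $Y_k=\sum_i\nu_ia_i\langle\Xi,x^i_k\rangle$ has increments of the same form. Indeed, $Y_{k+1}=\sum_j\nu_jb_j\langle\Xi,C_jx_k^j\rangle$ and $|C_jf-f|\le3\sqrt{\Gamma f}$. Since $|Y_k|\lesssim\sqrt E$, summing the increments of $Q_k-Y_k$ gives
$$|1-Q_k|\lesssim\sqrt{kE}\qquad(k\ge1).$$
At $k=4t_{\rm mix}(P)$ we have $Q_k\le1/2$ (see Methods). Thus $t_{\rm mix}(P)\gtrsim1/E$. ∎

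We can now state the main result.

**Theorem 7.** *There are absolute constants $\delta_0,c,B>0$ with the following property. Let all $\lambda^i=1$, and let $A$ be irreducible and aperiodic.*

*(a) If $\delta\le\delta_0$, then*
$$T_\delta\le3t_{\rm mix}(A)+B\ell^2e^{B\delta^2\ell}.$$

*(b) If $\delta\le1/2$ and $A_{ii}\le1-\gamma$ for all $i$, where $\gamma>0$, then*
$$T_\delta\ge\max\big\{t_{\rm mix}(A),\ c\,pD^2e^{c\gamma\delta^2D}\big\}.$$

*Proof.* Part (a) follows from Lemma 1 and Theorem 5.

In (b), the first term comes from Lemma 1. The second is trivial for $D=1$, so assume $D\ge2$. Take statements $u_0,u_1$ at distance $D$, and let $d(u)$ be the distance from $u_0$. Put $R=\lfloor D/2\rfloor\ge D/3$ and $R'=\lceil R/3\rceil$. Apply Lemma 6 with $z=|d-R|$, and let $F$ be $(d-R)/R'$ truncated to $[-1,1]$. Write $Z=\langle1,e^{\beta z}\rangle$.

The function $F$ changes only along edges on which $z\le R'$, so $Z\langle\rho,\Gamma F\rangle\le e^{\beta R'}/R'^2$. On the balls of radius $D/9$ around $u_0$ and $u_1$, it equals $-1$ and $1$ respectively, and $z\ge2R/3$. Hence $Z\operatorname{Var}_{\pi\rho}(F)\ge pe^{2\beta R/3}$. Lemma 6(b) gives $t_{\rm mix}(P)\gtrsim pD^2e^{\beta D/9}$. ∎

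The two bounds have the same form whenever $\ell=O(D)$ and $p$ and $\gamma$ are bounded below. Table 1 lists such cases; the parameters are computed in the Methods.

| Logic graph | Worst-case logical time | Homogeneous order persists exactly for |
|---|---|---|
| Path or cycle | $m^2e^{\Theta(\delta^2m)}$ | $\delta=O(m^{-1/2})$ |
| Grid or torus of fixed dimension $d$ with equal sides | $m^{2/d}e^{\Theta(\delta^2m^{1/d})}$ | $\delta=O(m^{-1/(2d)})$ |
| Worst connected graph with lazy Metropolis weights | $m^2e^{\Theta(\delta^2m)}$ | $\delta=O(m^{-1/2})$ |

**Table 1. Convergence time under heterogeneity $\delta\le\delta_0$.** Up to constant factors, $T_\delta$ is the larger of $t_{\rm mix}(A)$ and the middle column. The first two rows use the lazy equal-neighbor matrix. Constants may depend on $d$ and $\gamma$.

The lower bound also transfers to time-varying products. Take two agents with all $A_{ij}=1/2$. Lemma 1 gives $t_{\rm mer}(\delta)\ge T_\delta-3$. On a path with $C_{u,u\pm1}=1/3$, Theorems 5 and 7(b) then show that $t_{\rm mer}(\delta)$ has order $m^2e^{\Theta(\delta^2m)}$ for $\delta\le\delta_0$. The quadratic total variation bound asked for in [7, Problem 1.8] therefore holds for $\mathcal K_\delta$ if and only if $\delta=O(m^{-1/2})$.

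### Where Does a Heterogeneous Belief System Converge?

We now allow any social network and any stubbornness. Let $\bar x_k$ be the trajectory of (1) with the same initial beliefs and with every $C_j$ replaced by $C$. Its limit, when it exists, is the one studied in [3].

**Theorem 8.** *Let $A$ be any row-stochastic matrix, $\lambda^i\in[0,1]$, $\delta\le1/2$ and $C_1,\dots,C_n\in\mathcal K_\delta$. For every agent $i$ and every time $k$,*
$$\|x_k^i-\bar x_k^i\|\lesssim\delta\sqrt{\log(1/\delta)}+\delta^2\sqrt\tau .$$
*Moreover, if $\delta^4\tau\le c$, then $t_{\rm mer}(\delta)\lesssim\tau\log(1/\pi_{\min})$.*

*Proof.* The first claim is trivial unless $\delta^4\tau\le c$, so assume this. The spectrum of $L$ lies in $[0,3/2]$, so $\tau\ge2/3$ and $\delta$ is small.

Each $x_k^i$ is a convex combination of vectors $C_{i_1}\cdots C_{i_s}x_0^{i_s}$ with $0\le s\le k$. The coefficients do not depend on the logic matrices. It therefore suffices to bound $\|f_k-C^kf_0\|$ for a solution with values in $[0,1]$.

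Put $V_k=\operatorname{Var}_\pi(f_k)$, $E_k=\mathcal E(f_k)$ and $G_k=\|Lf_k\|^2$. Write $f_{k+1}=Cf_k-R_k$, where by (2)
$$R_k=(L_{\epsilon_k}-L)f_k+\eta_kL_{\epsilon_k}f_k,\qquad\|R_k\|^2\le32\delta^2E_k,\qquad\|L_{\epsilon_k}f_k\|\le\sqrt{G_k}+\delta\sqrt{2E_k}.$$
As quadratic forms, $I-C^2\ge L/2$. Expanding $\mathcal E(Cf_k-R_k)$ gives
$$E_{k+1}\le E_k-\tfrac14G_k+O(\delta^2)E_k .$$
Centering $f_k$, expanding $\|Cf_k-R_k\|^2$, and using (3) and $V_k\le\tau E_k$ gives
$$V_{k+1}\le V_k-\tfrac12E_k+O(\delta+\delta^2\sqrt\tau)E_k+4\delta\sqrt{V_kG_k}\le V_k-\tfrac14E_k+4\delta\sqrt{V_kG_k}.$$

Let $S=\min(\tau,\delta^{-2})$, $a_k=c_2\min(k+1,S)$ and $U_k=V_k+a_kE_k$. For a small absolute $c_2$, the two inequalities imply
$$U_{k+1}\le U_k-\tfrac18(E_k+a_{k+1}G_k)+32\delta^2V_k/a_{k+1}.$$
When $k+2\ge S$, the last term is $O(\delta^2+\delta^4\tau)E_k$, which is at most $E_k/16$ for small $c$. Otherwise it is at most $b_kU_k$, where $b_k=O(\delta^2/(k+2))$. Set $b_k=0$ in the first case, so that $\sum_kb_k=O(1)$. Since $U_k\le2\tau E_k$,
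$$U_{k+1}+\tfrac1{32}(E_k+a_{k+1}G_k)\le e^{b_k-1/(64\tau)}U_k .$$
Iterating from $U_0=O(1)$ yields
$$V_k\lesssim e^{-k/(64\tau)},\qquad\sum_ke^{k/(64\tau)}(E_k+a_{k+1}G_k)\lesssim1. \tag{11}$$
The range of $f_k$ is at most $2\sqrt{V_k/\pi_{\min}}$, which proves the bound on $t_{\rm mer}(\delta)$.

By (11) and the Cauchy–Schwarz inequality,
$$\sum_k\|L_{\epsilon_k}f_k\|\lesssim\Big(\sum_k\frac{e^{-k/(64\tau)}}{a_{k+1}}\Big)^{1/2}+\delta\sqrt\tau\lesssim\sqrt{\log(1/\delta)}+\delta\sqrt\tau .$$
Finally, $f_k-C^kf_0=-\sum_{s<k}C^{k-1-s}R_s$. For $\|g\|=1$, inequality (3) gives
$$|\langle g,f_k-C^kf_0\rangle|\le\delta\sum_{s<k}\sqrt{\mathcal E(C^{k-1-s}g)E_s}+2\delta\sum_s\|L_{\epsilon_s}f_s\| .$$
The first sum is $O(1)$, because $\sum_s\mathcal E(C^sg)\le2$ and $\sum_sE_s\lesssim1$. This proves the theorem. ∎

The homogeneous prediction is thus accurate whenever $\delta\ll\tau^{-1/4}$, however many agents there are. The term $\delta^2\sqrt\tau$ cannot be improved in general. On a path, where $\sqrt\tau\asymp m$, take $z(u)=u$ in Lemma 6. Let every agent start with belief $1$ on the upper half of the path and $0$ on the lower half. By Lemma 6(a), the limit moves by order $\min\{1,\gamma\delta^2m\}$.

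## Discussion

The separation of a belief system into a social and a logical factor is robust up to a threshold, which on paths and grids is $\delta\asymp D^{-1/2}$. Beyond it, a population can be exponentially slow even though each member's own logic relaxes at nearly the common rate. Better social connectivity does not prevent this, since the lower bound holds on the complete network.

The square in $\delta^2$ comes from the symmetry of each agent's weights. In (10), a net flow appears only as the product of two perturbations, one of the edge weights and one of the row sums. If arbitrary relative changes of size $\delta$ in the entries of $C$ were allowed, a common bias toward the two ends of a path would already give time $e^{\Omega(\delta m)}$.

Several questions remain. On logic graphs with bottlenecks, such as binary trees and dumbbells, $\ell$ is much larger than $D$ and our two bounds do not match. We treat worst-case populations rather than random ones, and total variation rather than the stronger relative-sup merging of [7]. Signed and directed constraints are not covered.

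## Methods

### Mixing and Correlations

Let $P$ be irreducible and aperiodic, and let $\Pi$ have all rows equal to $\mu$. At $k=4t_{\rm mix}(P)$, every row of $P^k$ is within total variation distance $2^{-4}$ of $\mu$ [18, Section 4.5]. Thus $P^k-\Pi$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\mu)$. By interpolation, its norm on $L^2(\mu)$ is at most $1/2$. This is the bound on $Q_k$ used in Lemma 6.

### The Logarithmic Energy

**Lemma 9.** *(a) For every $\omega$, $\sum w\min\{(\nabla\omega)^2,|\nabla\omega|\}\lesssim\mathcal H(\omega)$.*

*(b) If $\omega+\log Ce^{-\omega}\le102$ everywhere, then $\mathcal E(\omega)\lesssim\mathcal H(\omega)$.*

*Proof.* Fix $u$ and draw $v$ from row $u$ of $C$. Put $X=\omega(u)-\omega(v)$ and $y=\log\mathbb Ee^X$. The integrand of $\mathcal H$ at $u$ is
$$y-\mathbb EX=\mathbb E\,\Psi(X-y),\qquad\Psi(t)=e^t-1-t .$$
Since $X=0$ with probability at least $1/4$, we have $\Psi(-y)\le4\,\mathbb E\Psi(X-y)$.

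Let $H(t)=\min(t^2,|t|)$. Part (a) follows from $H\lesssim\Psi$ and $H(X)\le4H(X-y)+4H(-y)$.

In (b), the hypothesis says that $y\le102$. Since $t^2\lesssim\Psi(t)$ for $t\ge-102$,
$$\mathbb EX_+^2\le2\,\mathbb E[(X-y)^2;X\ge0]+2y^2\lesssim\mathbb E\Psi(X-y).$$
By the symmetry of $w$, the $\pi$-average of the left side is $\mathcal E(\omega)$. ∎

### Separating Agents from Their Neighbors

The coloring in the following proof is the weighted form of the majority coloring of Kreutzer et al. [19].

**Lemma 10.** *If $M$ is stochastic and $M_{ii}\le1-\gamma$ for all $i$, there is $a\in[-1,1]^n$ with $|a_i-(Ma)_i|\ge\gamma/256$ for all $i$.*

*Proof.* Process the indices in increasing order. Give each $i$ a bit so that at most half of the weight $\sum_{j<i}M_{ij}$ goes to indices with the same bit. Assign a second bit in decreasing order, using the indices $j>i$. The pairs of bits form four colors $0,1,2,3$. At most half of $s_i=1-M_{ii}$ goes to other indices with the color of $i$.

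For $i$ of color $t$, set $|a_i|=4^{-t}$, and choose the signs color by color. Pick the sign of $a_i$ opposite to that of $\sum M_{ij}a_j$, where the sum is over earlier colors. The other indices of color $t$ contribute at most $s_i|a_i|/2$ in absolute value, and later colors contribute at most $s_i|a_i|/4$. Hence $|a_i-(Ma)_i|\ge s_i|a_i|/4\ge\gamma/256$. ∎

### Spectral Length of Common Graphs

In a grid or torus of dimension $d$ with equal sides, a set $S$ with $\pi(S)\le3/4$ has at least $c_d|S|^{1-1/d}$ boundary edges [20]. Cheeger's inequality for functions of small support [17] gives $\phi(r)\ge c_d'(rm)^{-1/d}$. Hence $\ell=O_d(m^{1/d})$. Also $D\asymp_dm^{1/d}$, and $p$ is bounded below in terms of $d$.

Lazy Metropolis weights are $C_{uv}=1/(2\max\{\deg u,\deg v\})$ on edges, and $\pi$ is uniform. Let $g\ge0$ have support of measure at most $r<1$. Join a maximizer of $g$ to a zero by a shortest path. The degrees along a shortest path sum to at most $3m$, so the sum of $1/w_{uv}$ along it is at most $12m^2$. By the Cauchy–Schwarz inequality,
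$$\|g\|^2\le r\max g^2\le12\,rm^2\,\mathcal E(g).$$
Thus $\ell=O(m)$ on every connected graph. The path supplies the matching lower bound in Table 1.
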